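# A short proof of the consensus criterion on star boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider agents that repeatedly form conical combinations of their neighbors' states and project the results radially onto boundaries of star-convex sets. For strongly connected directed graphs, Sidorenko and Thunberg proved that the directions of the states reach consensus exactly when a certain weighted sum of the initial states is nonzero, and that the convergence is then linear. We give a short, self-contained proof of their full theorem. It follows one nested sequence of polytopes, each of which lies in a uniformly shrunken copy of the polytope a fixed number of steps earlier. The common point of the polytopes supplies the weights. Their shrinking gives sufficiency and the rate, and the fact that this point lies in all of them gives necessity.

## 1 Introduction

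In the consensus problem, agents that communicate over a graph seek a common state (Olfati-Saber, Fax and Murray, 2007). In Euclidean space, repeated averaging achieves this under mild connectivity assumptions. When each average is projected back onto a sphere, the outcome depends on the initial states. There are fixed points other than consensus (Thunberg and Sidorenko, 2026), and directed graphs admit attracting rotations (Sidorenko and Thunberg, 2026b).

Sidorenko and Thunberg (2026a) characterized the initial states that lead to consensus, allowing each agent its own *star boundary* in place of the sphere. They write the state at time $k$ as $M_kX_0$, where $X_0$ is the initial state and $M_k$ is a product of state-dependent nonnegative matrices. The normalized rows of $M_k$ have a common limit $v(X_0)$. Their main theorem states that the directions reach consensus if and only if $v(X_0)X_0\neq0$, and it identifies the limit and the order of convergence.

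Their proof, the only one in the literature known to us, has several stages. It bounds the ratios of the row norms of $M_k$, and uses these bounds to construct auxiliary stochastic matrices. It then derives a nonlinear recursion for the largest angle between rows, and extracts rates by Taylor expansion. Necessity requires a further argument, which restarts the system at a later time and compares two limits.

The alignment of the rows is also an instance of *weak ergodicity* of matrix products, which is classical (Furstenberg and Kesten, 1960; Hajnal, 1976; Seneta, 2006). That theory offers two other routes to $v(X_0)$. One is the contraction theorem of Birkhoff (1957) for Hilbert's projective metric, applied to consensus by Sepulchre, Sarlette and Rouchon (2010). On this route the work lies in Birkhoff's theorem, whose recent elementary proof by Kritchevski (2025) uses a reduction to dimension two and an optimization there. The other route converts the product into repeated averaging (Arthur, 1982; Cohn and Nerman, 1990). The averaging weights then depend on the product itself and must be estimated.

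The contribution of this paper is a proof of the whole theorem from one set inclusion, established in a few lines in Lemma 1. We cut the cone spanned by the rows of $M_k$ with a hyperplane, and show that $n$ steps of the algorithm, where $n$ is the number of agents, place this cross-section inside a smaller homothetic copy of itself. The proof needs no comparison of row norms, auxiliary stochastic matrices, angle recursion, projective metric or restart. It also gives an error bound valid from time zero, a uniform separation of the agents when consensus fails, and linear convergence of states at corners of $l_p$-spheres.

Several ingredients are borrowed. The factorization $M_kX_0$, the nested cones, and the use of compactness and uniform convergence come from Sidorenko and Thunberg (2026a). Splitting off a common part is Doeblin's minorization idea for Markov chains (see Seneta, 2006), and a similar convex splitting appears in Bowen (1975, Chapter 1). The simplification comes from applying this idea to the whole cross-section, with the sum of the *unnormalized* rows as the common part. None of the cited results is used in the proofs.

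Sections 2 and 3 fix the notation and the problem. Section 4 proves the inclusion, and Section 5 deduces the theorem. Section 6 gives an example on the meaning of linear convergence, and Section 7 concludes.

## 2 Preliminary notation and definitions

### 2.1 Vectors, matrices and graphs

All vectors are rows, and $\mathbf 1\in\mathbb R^n$ is the vector of ones. The $i$-th row of a matrix $M$ is $[M]_i$. Inequalities, and the words *positive* and *nonnegative*, are meant entrywise. The graph of a nonnegative matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ has an edge $(i,j)$ exactly when $a_{ij}>0$.

The *direction* of a nonzero vector $x$ is $\hat x=x/\|x\|_2$. For nonzero $x$ and $y$, the identity $\|y\|_2(\hat x-\hat y)=(x-y)+(\|y\|_2-\|x\|_2)\hat x$ gives

$$
\|\hat x-\hat y\|_2\le \frac{2\|x-y\|_2}{\|y\|_2}. \tag{1}
$$

For a nonnegative $M\in\mathbb R^{n\times n}$ without zero rows, define the *cross-section*

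$$
\Delta(M)=\{\mu M:\ \mu\ge 0,\ \|\mu M\|_1=1\}.
$$

This is the convex hull of the vectors $[M]_i/\|[M]_i\|_1$, so it is nonempty and compact. Diameters are taken in the $l_1$-norm, so $\operatorname{diam}\Delta(M)\le2$. If $B$ is another such matrix, the definition gives $\Delta(BM)\subseteq\Delta(M)$.

### 2.2 Star boundaries and radial projections

A *directional function* is a continuous function $\gamma:\mathbb S^{d-1}\to(0,\infty)$ on the Euclidean unit sphere of $\mathbb R^d$. Its *star boundary* is the set $\{\gamma(x)x:x\in\mathbb S^{d-1}\}$, and the *radial projection* onto this set sends $y\ne0$ to $\gamma(\hat y)\hat y$.

Fix directional functions $\bar\gamma=(\gamma_1,\dots,\gamma_n)$, and let $\Gamma$ be the largest value taken by any of them. Let $\mathbb S(n,d,\bar\gamma)$ be the compact set of $n\times d$ matrices whose $i$-th row lies on the star boundary of $\gamma_i$ for every $i$. We write $P$ for the row-wise radial projection onto this set.

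## 3 Algorithm and problem formulation

### 3.1 Algorithm

The state $x_i(k)$ of agent $i$ is the $i$-th row of $X(k)\in\mathbb S(n,d,\bar\gamma)$, where

$$
X(k+1)=P(AX(k)),\qquad X(0)=X_0. \tag{2}
$$

The update is time-invariant, so starting at time zero loses no generality. The standing assumption is that of Sidorenko and Thunberg (2026a).

**Assumption 1.** *The matrix $A$ is nonnegative, its graph is strongly connected, and*

$$
a_{ii}\min\gamma_i>\sum_{j\ne i}a_{ij}\max\gamma_j\qquad\text{for all } i. \tag{3}
$$

In particular $a_{ii}>0$. For $X\in\mathbb S(n,d,\bar\gamma)$ with rows $x_j$, we also have

$$
\|[AX]_i\|_2\ge a_{ii}\|x_i\|_2-\sum_{j\ne i}a_{ij}\|x_j\|_2>0 .
$$

Hence (2) is well defined, and $P(AX)=D(X)AX$ for a diagonal matrix $D(X)$. Its $i$-th diagonal entry is $\gamma_i(\hat y)/\|y\|_2$ with $y=[AX]_i$, which is positive and continuous in $X$.

Put $M_0=I_n$ and

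$$
M_k=M_k(X_0)=D(X(k-1))A\cdots D(X(0))A .
$$

This is the matrix denoted $\tilde A(k,t_0,X_0)$ by Sidorenko and Thunberg (2026a). By construction,

$$
X(k)=M_k(X_0)X_0,\qquad M_{k+l}(X_0)=M_l(X(k))\,M_k(X_0). \tag{4}
$$

Each $M_k$ is nonnegative and continuous in $X_0$. It has the same zero pattern as $A^k$, and therefore no zero rows.

### 3.2 Problem formulation

There is *asymptotic consensus of directions* if $\|\hat x_i(k)-\hat x_j(k)\|_2\to0$ for all $i,j$. The problem is to determine the $X_0$ for which this happens, together with the limits and the rate.

A sequence *converges linearly* if its distance to the limit is at most $C\rho^k$ for some constants $C$ and $\rho\in(0,1)$. Section 6 shows that the theorem would be false if the error were instead required to contract at every sufficiently late step.

## 4 Preliminary result

The following lemma is the only contraction estimate needed. The matrix $M$ in it may have zero entries, and its rows may have arbitrarily different lengths.

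**Lemma 1.** *Let $M\in\mathbb R^{n\times n}$ be nonnegative without zero rows. Let all entries of $B\in\mathbb R^{n\times n}$ lie in $[\varepsilon b,b]$, where $b>0$ and $0<\varepsilon<1$. Then*

$$
\operatorname{diam}\Delta(BM)\le(1-\varepsilon)\operatorname{diam}\Delta(M).
$$

**Proof:** Multiplying $M$ by a positive scalar changes neither set, so assume $\|\mathbf 1M\|_1=1$. A point of $\Delta(BM)$ has the form $\mu M$, where $\mu=\lambda B$ and $\lambda\ge0$. With $s=b\|\lambda\|_1$,

$$
\varepsilon s\mathbf 1\le\mu\le s\mathbf 1 .
$$

The upper bound gives $1=\|\mu M\|_1\le s$, and the lower bound then gives $\mu\ge\varepsilon\mathbf 1$. Thus $(\mu-\varepsilon\mathbf 1)M$ is a nonnegative combination of the rows of $M$ with coordinate sum $1-\varepsilon$, that is, a point of $(1-\varepsilon)\Delta(M)$. Therefore

$$
\Delta(BM)\subseteq\varepsilon\mathbf 1M+(1-\varepsilon)\Delta(M), \tag{5}
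$$

and the claim follows by taking diameters. $\square$

## 5 Main results

We first construct the vector that appears in the criterion. Write

$$
\Delta_k=\Delta(M_k),\qquad z_i(k)=\frac{[M_k]_i}{\|[M_k]_i\|_1}\in\Delta_k .
$$

**Proposition 1.** *Under Assumption 1, there is $q\in(0,1)$, depending only on $A$ and $\bar\gamma$, with the following property. For every $X_0\in\mathbb S(n,d,\bar\gamma)$, the sets $\Delta_k$ have exactly one common point $w=w(X_0)$, and*

$$
\|z_i(k)-w\|_1\le2q^{\lfloor k/n\rfloor}\qquad\text{for all } i \text{ and } k\ge0. \tag{6}
$$

*The vector $w$ is positive and depends continuously on $X_0$.*

**Proof:** Every node reaches every other by a path with fewer than $n$ edges, which self-loops extend to a walk with exactly $n$ edges. So $A^n$ is positive, and so is $M_n(X)$ for every $X\in\mathbb S(n,d,\bar\gamma)$. By continuity and compactness, the entries of all the matrices $M_n(X)$ lie in one interval $[\varepsilon b,b]$ with $b>0$ and $0<\varepsilon<1$. Set $q=1-\varepsilon$.

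By (4) and Lemma 1,

$$
\Delta_{k+1}\subseteq\Delta_k,\qquad \operatorname{diam}\Delta_{k+n}\le q\operatorname{diam}\Delta_k .
$$

The $\Delta_k$ are thus nested nonempty compact sets of diameter at most $2q^{\lfloor k/n\rfloor}$. They have exactly one common point $w$, and (6) holds. Since $w\in\Delta(M_n)$ and $M_n$ is positive, $w$ is positive. By (6), $w$ is the uniform limit of the continuous functions $X_0\mapsto z_1(k)$, so it is continuous. $\square$

Define $v(X_0)=w/\|w\|_2$, a positive unit vector that is continuous in $X_0$. By (1) and (6), every normalized row $[M_k]_i/\|[M_k]_i\|_2$ converges linearly to $v(X_0)$. So this is the vector of Sidorenko and Thunberg (2026a, Proposition 3), with all the properties stated there. The next result contains their Theorem 1.

**Theorem 1.** *Let Assumption 1 hold, and let $X(k)$ be generated by (2). There is asymptotic consensus of directions if and only if $v(X_0)X_0\ne0$. More precisely:*

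1. *If $v(X_0)X_0\neq0$ and $u$ is its direction, then for all $i$ and $k\ge 0$,*

$$
\|\hat x_i(k)-u\|_2\le\frac{4\sqrt n\,\Gamma}{\|v(X_0)X_0\|_2}\,q^{\lfloor k/n\rfloor}. \tag{7}
$$

2. *In the same case, $X(k)$ converges to $P(\mathbf 1^Tv(X_0)X_0)$, the matrix with rows $\gamma_i(u)u$. The convergence is linear if every $\gamma_i$ is differentiable at $u$, or more generally if $|\gamma_i(x)-\gamma_i(u)|=O(\|x-u\|_2)$ as $x\to u$.*

3. *If $v(X_0)X_0=0$, then for every $k$ and $i$ there is a $j$ with $\|\hat x_i(k)-\hat x_j(k)\|_2\ge\sqrt2$.*

**Proof:** Put $p=wX_0=\|w\|_2\,v(X_0)X_0$.

*Sufficiency.* Suppose $p\ne0$, so that $\hat p=u$. By (4), $z_i(k)X_0$ is a positive multiple of $x_i(k)$. The rows of $X_0$ have length at most $\Gamma$, so (6) gives

$$
\|z_i(k)X_0-p\|_2\le\Gamma\|z_i(k)-w\|_1\le2\Gamma q^{\lfloor k/n\rfloor}.
$$

Now (1) and $\|w\|_2\ge1/\sqrt n$ yield (7). Since $x_i=\gamma_i(\hat x_i)\hat x_i$, we also have

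$$
\|x_i(k)-\gamma_i(u)u\|_2\le|\gamma_i(\hat x_i(k))-\gamma_i(u)|+\Gamma\|\hat x_i(k)-u\|_2 .
$$

The right-hand side tends to zero by (7) and the continuity of $\gamma_i$. Under the additional condition in part 2, it is $O(q^{\lfloor k/n\rfloor})$.

*Necessity.* Suppose $p=0$, and fix $k$. Since $w\in\Delta_k$, we can write $w=\mu M_k$ with $\mu\ge0$ and $\mu\ne0$. Then

$$
\sum_j\mu_jx_j(k)=\mu M_kX_0=p=0 .
$$

Taking the inner product with $x_i(k)$ shows that $x_j(k)x_i(k)^T\le0$ for some $j$. This proves part 3, which excludes consensus because there are only finitely many pairs $(i,j)$. $\square$

The stability properties noted by Sidorenko and Thunberg (2026a) follow as well.

**Corollary 1.** *Under Assumption 1, the initial states that lead to asymptotic consensus of directions form an open subset of $\mathbb S(n,d,\bar\gamma)$. On this subset, the limiting direction and the limiting state are continuous in $X_0$.*

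**Proof:** The subset is where the continuous map $X_0\mapsto v(X_0)X_0$ is nonzero. Both limits are continuous functions of the value of this map. $\square$

## 6 Example

We show that linear convergence in Theorem 1 cannot be strengthened to a decrease of the error at each late step. Let $n=3$ and $d=2$. Take $\gamma_i(x)=r_i/\|x\|_\infty$ with $(r_1,r_2,r_3)=(4,1,1)$, so that the star boundaries are squares, and let

$$
A=\begin{pmatrix}1/2&1&0\\0&2&1\\1/4&0&2\end{pmatrix}.
$$

The graph is a directed cycle with self-loops, and (3) reads $2>\sqrt2$ in each row.

For states $x_i=r_i(1,s_i)$ with $|s_i|\le1$, we have $[AX]_i=(3,\,2s_i+s_{i+1})$, with indices modulo 3. The algorithm therefore becomes $s_i\mapsto(2s_i+s_{i+1})/3$. Starting from $s(0)=(0,1,-1)$ gives

$$
s(1)=\tfrac13(1,1,-2),\quad s(2)=\tfrac13(1,0,-1),\quad s(4)=\tfrac19(1,-1,0),\quad s(6)=-\tfrac1{27}s(0).
$$

All directions converge linearly to $u=(1,0)$, where the $\gamma_i$ are smooth. However, whenever $k$ is a multiple of 6, the first agent is exactly at its limit at time $k$ and away from it at time $k+1$. At those same steps, the squared Frobenius distance from $X(k)$ to its limit, which equals $16s_1^2+s_2^2+s_3^2$, grows by the factor $7/6$.

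## 7 Conclusions

The consensus criterion on star boundaries follows from the inclusion (5). That inclusion makes the cross-sections $\Delta_k$ shrink geometrically to a point $w$, uniformly in the initial state. If $wX_0\neq0$, all directions converge linearly to the direction of $wX_0$. If $wX_0=0$, the origin stays in the convex hull of the states at all times, and consensus is impossible.
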